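# Contractive Sigmoid Recurrent Networks – Rigidity of Activation Patterns and Exact Dimension up to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo and Hammer (2003) bounded the fractal dimension of the activations of a contractive recurrent neural network (RNN) driven by a finite automaton. Their bounds use the extreme singular values of the recurrent matrix, and the lower one needs a disjointness condition. In this paper we close the gap for dimensions up to one. We consider contractive tanh or logistic networks with a non-singular recurrent matrix, in which each neuron receives different inputs from different symbols. For *every* such network, of any size and with any overlaps, and every strongly connected deterministic automaton, the Hausdorff and box-counting dimensions lie between $\min\{1,s_*\}$ and $s_*$. Here $s_*$ is the zero of a pressure function, computed after merging neurons that copy or mirror one another and deleting neurons whose value is fixed by the automaton state. No null set of weights is excluded. The reason is a rigidity theorem: the activations obey no other analytic relations. Examples show that the cap at one and the assumption on the inputs are needed, and that the result fails for general sigmoid-shaped activation functions.

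## 1 Introduction

An RNN with small weights arranges its states in fractal clusters before any training, because each input symbol acts on the state space as a contraction (Kolen, 1994). Tiňo and Hammer (2003) measured this *architectural bias*. For inputs read from a finite automaton, they placed the dimension of the activation set between two numbers $s_2\le s_1$, obtained from the smallest and the largest singular value of the recurrent matrix.

Their analysis leaves two questions. The ratio $s_1/s_2$ can be arbitrarily large, so where does the dimension of a given network lie? Also, the lower bound assumes that different symbols map the attractor to disjoint sets. The authors did not check this in their experiments, yet they observed no violation of the bound. Is the assumption needed?

For affine systems one cannot expect answers that hold for all parameters, since arithmetic coincidences create overlaps and lower the dimension. We show that the standard sigmoids behave better. Suppose the network is contractive, its recurrent matrix is non-singular, and each neuron distinguishes the input symbols. Then every analytic identity satisfied by the activations at a given automaton state follows from identities $x_i=\pm x_j$ and $x_j=\text{const}$ (Theorem 4.1). Once these are taken into account, the natural upper bound on the dimension is attained whenever it is at most one (Theorem 5.1). In particular, the dimension is at least $\min\{1,s_2\}$ without disjointness, unless the activation set is finite.

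Section 2 fixes the setting. In Section 3 we prove a lower bound for general analytic iterated function systems (IFS). Section 4 establishes the rigidity of sigmoid networks, and Section 5 derives the dimension formula. We relate the results to earlier work in Section 6, test their sharpness in Section 7, and conclude in Section 8.

## 2 Networks and state-transition graphs

We write $\dim_H$ for the Hausdorff dimension and $\dim_B^\pm$ for the upper and lower box-counting dimensions. Logarithms are to base 2.

A network with $N$ neurons over a finite alphabet $\mathcal A$ consists of the maps
$$f_a(x)=\tanh(Wx+d_a),\qquad a\in\mathcal A,$$
where $\tanh$ acts element-wise. Let $\Omega=(-1,1)^N$. The substitution $x\mapsto 2x-1$ turns a logistic network into one of this form, so we treat only $\tanh$.

**Definition 2.1** *The network is admissible if*

- *(A1) $W$ is non-singular;*
- *(A2) $\|Df_a(x)\|<1$ for all $a$ and all $x\in\bar\Omega$;*
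- *(A3) for $a\neq b$, no coordinate of $d_a-d_b$ is zero.*

Each $f_a$ is then an analytic diffeomorphism from $\mathbb R^N$ onto $\Omega$.

The input comes from a finite directed multigraph $\mathcal G$ whose edges $e$ carry labels $\kappa(e)\in\mathcal A$. We always assume that $\mathcal G$ is strongly connected and deterministic (edges leaving the same vertex have different labels). Put $f_e=f_{\kappa(e)}$, and $f_\gamma=f_{e_n}\circ\dots\circ f_{e_1}$ for a path $\gamma=e_1\dots e_n$. A *loop* is a closed path. The *activation sets* are the unique non-empty compact sets satisfying
$$K_{v'}=\bigcup_{e:\,v\to v'}f_e(K_v).$$
Their union is $K$. Contraction and strong connectivity give, for every $x\in\mathbb R^N$ and all vertices $v,v'$,
$$K_{v'}\subseteq\overline{\{f_\gamma(x):\gamma\text{ is a path from }v\text{ to }v'\}}.\tag{1}$$

Let $r_a^{max}$ be the largest singular value of $W$ times the supremum of the activation function's derivative over the net inputs possible under $a$. Define $r_a^{min}$ with the smallest singular value and the infimum. When all $r_a^{max}<1$, the bound $s_1$ of Tiňo and Hammer is the $s$ at which the matrix $\big(\sum_{e:v\to v'}(r^{max}_{\kappa(e)})^s\big)_{v,v'}$ has spectral radius 1. The bound $s_2$ is defined likewise from $r_a^{min}$.

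## 3 Dimension estimates for analytic IFS

Let $Q\subset\mathbb R^k$, $k\ge1$, be compact and convex with non-empty interior. Let $F_b:Q\to Q$, $b\in\mathcal B$, be finitely many maps, analytic near $Q$, whose derivatives on $Q$ are invertible and of norm less than 1. Denote their attractor by $K'$. We write composition as juxtaposition, and $F_w=F_{w_1}\cdots F_{w_n}$ for a word $w$.

Let $U\subset U'$ be the $\varepsilon_0$- and $2\varepsilon_0$-neighborhoods of $Q$ in $\mathbb C^k$. We take $\varepsilon_0$ so small that the $F_b$ are holomorphic near $\overline{U'}$, with $\|DF_b\|\le r<1$. Let $\mathcal H$ be the Banach space of holomorphic functions on $U$ that are real on $Q$, taken modulo constants, with finite norm $\|u\|=\sup_U|du|$. The operator $u\mapsto uF_b$ has norm at most $r$, and it is compact by Montel's theorem.

**Theorem 3.1** *Suppose that*

- *(C1) no non-zero $u\in\mathcal H$ is constant on $K'$;*
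- *(C2) $uF_cF_b\ne u'F_{c'}F_{b'}$ for all non-zero $u,u'\in\mathcal H$ and all letters $b,b',c,c'$ with $b\ne b'$;*
- *(C3) some non-zero $u_0\in\mathcal H$ satisfies $\|u_0F_wF_b\|\ge2^{-\chi}\|u_0F_w\|$ for all words $w$ and letters $b$.*

*Then $\dim_HK'\ge\min\{1,\log|\mathcal B|/\chi\}$.*

Let $\mathcal U$ be the closure of the set of functions $u_0F_w/\|u_0F_w\|$. It is compact, by (C3) and compactness of the composition operators. For $u\in\mathcal U$ we have $2^{-\chi}\le\|uF_b\|\le r$ and $uF_b/\|uF_b\|\in\mathcal U$. We represent each $u\in\mathcal U$ by the function vanishing at a fixed point $o\in K'$. By (C1), $\max_{K'}|u|$ is bounded away from zero on $\mathcal U$.

Let $b_1,b_2,\dots$ be independent uniform letters. Put $Y_n=\lim_jF_{b_{n+1}\dots b_j}(o)$, $Y=Y_0$ and $b_{>n}=(b_j)_{j>n}$. For a real random variable $X$, write $[X]_m=\lfloor2^mX\rfloor$, and let $H_m(X)$ be the Shannon entropy of $[X]_m$. This entropy changes by $O(1)$ under translations, under scalings bounded away from $0$ and $\infty$, and under perturbations of size $O(2^{-m})$.

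### 3.1 Recovering the letters

**Lemma 3.2** *For each compact $\mathcal V\subset\mathcal H\setminus\{0\}$ there are $C,\alpha>0$ such that $\mathbb P(|u(Y)-t|\le\delta)\le C\delta^\alpha$ for all $u\in\mathcal V$, $t\in\mathbb R$ and $\delta>0$.*

*Proof:* By compactness there is $p$ such that, at each point of $Q$, each $u\in\mathcal V$ has a partial derivative of order between 1 and $p$ that is uniformly bounded away from zero. By the inverse function theorem, $F_w(U)$ contains a complex ball of radius $c^{|w|+1}$ about $F_w(o)$, for some $c>0$. Cauchy's estimates give $\|uF_w\|\ge c_1^{|w|+1}$ for a constant $c_1\in(0,1)$.

Call $w$ *good* if $\|uF_w\|\ge c_1^3\|uF_{w^-}\|$, where $w^-$ is $w$ without its last letter. Norms decrease along prefixes. So for large $n$, at least $n/2$ of the first $n$ prefixes of any sequence are good.

For good $w$, the function $uF_w/\|uF_w\|$ lies in a fixed compact subset of the unit sphere. By (C1), its oscillation on $K'$ is at least some $4c_2>0$. Hence, for a fixed $l$, some word $w'$ of length $l$ satisfies $|uF_wF_{w'}-t|\ge c_2\|uF_w\|$ on $K'$.

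Select good prefixes of $b_1\dots b_n$ greedily, with lengths at least $l$ apart. This gives at least $n/(2l)$ stopping times. Each is followed by its word $w'$ with conditional probability $|\mathcal B|^{-l}$. Thus $|u(Y)-t|\ge c_2c_1^{n+1}$ outside an event of probability $(1-|\mathcal B|^{-l})^{\lfloor n/(2l)\rfloor}$. $\square$

**Lemma 3.3** *There is $M>2\chi+1$ such that, uniformly in $u\in\mathcal U$ and $q\ge Mn$,*
$$H\big([u(Y)]_q\mid b_{>n}\big)\ge n\log|\mathcal B|-O(1).$$

*Proof:* Let $w,w'$ have the same length $j\in[2,n]$ and different last letters. Divide $uF_w-uF_{w'}$ by the larger of the norms of its two terms, which is at least $2^{-\chi n}$. By (C2), the result lies in a fixed compact subset of $\mathcal H\setminus\{0\}$. By Lemma 3.2, the probability that
$$|uF_w(Y_j)-uF_{w'}(Y_j)|\le2^{-q}$$
for some such $j,w,w'$ is at most $Cn|\mathcal B|^{2n}2^{-\alpha(q-\chi n)}$. This is at most $1/n$ if $M$ is large.

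Outside this event, $Y_j$ and $[u(Y)]_q$ determine $b_j$, and hence $Y_{j-1}$. Starting from $Y_n$ we recover $b_n,\dots,b_2$. So $b_1\dots b_n$ has entropy $O(1)$ given $b_{>n}$ and $[u(Y)]_q$. It has entropy $n\log|\mathcal B|$ given $b_{>n}$ alone. $\square$

### 3.2 Entropy across scales

Put $\beta_m=\inf_{u\in\mathcal U}H_m(u(Y))$.

**Lemma 3.4** *Uniformly in $u\in\mathcal U$ and $j,m\ge0$,*
$$H_{j+m}(u(Y))-H_j(u(Y))\ge\beta_m-O(1).\tag{2}$$
*The limit $\beta=\lim\beta_m/m$ exists, and $\dim_HK'\ge\beta$.*

*Proof:* Condition on the shortest prefix $w$ of $b_1b_2\dots$ with $\|uF_w\|\le2^{-j}$. Then $[u(Y)]_j$ has entropy $O(1)$, while $[u(Y)]_{j+m}$ has entropy at least $\beta_m-O(1)$. The left side of (2) is a conditional entropy, which further conditioning can only decrease. This proves (2). So $\beta_m$ is superadditive up to a constant, and the limit exists.

The set $u(K')$ meets at least $2^{\beta_m}$ dyadic intervals of length $2^{-m}$. We can therefore choose at least $c2^{\beta_m}$ words $w$, with $2^{-m-\chi}\le\|uF_w\|\le2^{-m}$, whose sets $uF_w(K')$ are $2^{-m}$ apart. Repeat the choice inside each of these sets. The sets of level $j$ are at least $2^{-j(m+\chi)}$ apart, and equal splitting of mass gives each of them mass at most $(c2^{\beta_m})^{-j}$. The mass distribution principle yields
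$$\dim_HK'\ge\dim_Hu(K')\ge\frac{\beta_m-O(1)}{m+\chi}.\qquad\square$$

We use the inverse theorem of Hochman (2014, Theorem 2.7), averaged over components. *Given $\eta>0$ and a sufficiently large integer $l$, there is $\delta_0>0$ such that the following holds for large $m$. If $S,T$ are independent, take values in a fixed bounded interval, and $H_m(S+T)<H_m(S)+\delta_0m$, then all but $\eta m$ of the indices $1\le j\le m$ satisfy*
$$H_{j+l}(S)-H_j(S)>(1-\eta)l\quad\text{or}\quad H_{j+l}(T)-H_j(T)<\eta l.$$

**Lemma 3.5** *Suppose $\beta<1$, and let $\varepsilon>0$ and $C\ge1$. There is $\delta>0$ such that, for large $m$,*
$$H_m(T+tu(Y))\ge\beta m+\delta\,(H_m(T)-2\varepsilon m)$$
*whenever $u\in\mathcal U$, $t\in[1/C,C]$, and $T\in[0,1)$ is independent of $Y$.*

*Proof:* Put $S=tu(Y)$. We have $H_m(S+T)\ge H_m(S)-O(1)\ge\beta m-o(m)$, which settles the case $H_m(T)<\varepsilon m$. Since $H_m(T)\le m$, it remains to show that $H_m(S+T)<(\beta+\delta)m$ forces that case.

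Let $\eta=\varepsilon(1-\beta)/6$. By (2), choose $l$ so large that all increments $H_{j+l}(S)-H_j(S)$ are at least $(\beta-\eta)l$. Take $\delta=\min\{\eta,\delta_0/2\}$. If $H_m(S+T)<(\beta+\delta)m$, the inverse theorem applies, and these increments have mean at most $(\beta+2\eta)l$ over $j\le m$. So the fraction of them exceeding $(1-\eta)l$ is at most $3\eta/(1-\beta)$. Summing the increments of $T$ gives
$$H_m(T)\le\Big(2\eta+\frac{3\eta}{1-\beta}\Big)m+O(l)<\varepsilon m.\qquad\square$$

### 3.3 Proof of Theorem 3.1

By Lemma 3.4, it suffices to assume $\beta<1$ and prove $\log|\mathcal B|\le\beta\chi$. Fix $\varepsilon\in(0,1)$, then a large $m$, and let $n\to\infty$. Terms written $O(1)$ are independent of $\varepsilon$, $m$ and $n$.

Put $n'=\lceil(1+\varepsilon)n\rceil$ and $q_i=\lceil\chi n'\rceil+C_0+im$, where $C_0$ is a large integer constant. Let $q=q_I$ be the first of these numbers that is at least $Mn$. Choose $u\in\mathcal U$ such that $X=u(Y)$ has $H_q(X)\le\beta_q+1$. By (2),
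$$H_{q_0}(X)=\beta q_0+o(n),\qquad H_q(X)=\beta q+o(n).\tag{3}$$

We first write $X$, on each range of scales $[q_i,q_{i+1}]$, as an approximate sum of conditionally independent variables. Let $R$ be the Taylor polynomial of degree $p$ of $uF_{b_1\dots b_n}$ at $F_{b_{n+1}\dots b_{n'}}(o)$. For $j\ge n'$ put $R_j=RF_{b_{n+1}\dots b_j}$. On $K'$ we have
$$|R_j-uF_{b_1\dots b_j}|\le C_p\,r^{\varepsilon np}\le2^{-2q},$$
if $p$ is large in terms of $M$ and $\varepsilon$.

Fix a finite $2^{-m}$-dense set $\mathcal N\subset K'$. For $0\le i<I$, let $\tau_i$ be the first $j\ge n'$ with
$$\max_{y\in\mathcal N}|R_j(y)-R_j(o)|\le2^{-q_i}.$$
Up to an error $2^{1-2q}$, this maximum is comparable to $\|uF_{b_1\dots b_j}\|$. Hence $\tau_i$ is a stopping time, $n'<\tau_i=O(n)$, and $\|uF_{b_1\dots b_{\tau_i}}\|$ is comparable to $2^{-q_i}$.

Let $G_i$ record the word $b_{n+1}\dots b_{\tau_i}$ and the integers $[R_{\tau_i}(y)-R_{\tau_i}(o)]_{q_{i+1}}$, $y\in\mathcal N$. These integers lie in $[-2^m,2^m]$. Given $b_{>n}$, the list $G=(G_i)$ is determined by the signs of $O_m(n^2)$ affine functions of the coefficients of $R$. The number of coefficients does not depend on $n$, so there are only polynomially many sign patterns. Therefore
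$$H(G\mid b_{>n})=o(n).\tag{4}$$

Put $T_i=uF_{b_1\dots b_{\tau_i}}(o)$. Choose one representative prefix for each value of $G_i$. Comparing with it on $\mathcal N$, we obtain $u_i\in\mathcal U$ and a number $t_i$ comparable to 1, both determined by $G_i$, such that
$$X=T_i+2^{-q_i}t_iu_i(Y_{\tau_i})+O(2^{-q_{i+1}}).\tag{5}$$
Here $Y_{\tau_i}$ has the law of $Y$ and is independent of $(T_i,G_i)$.

Let $h_i=H([T_i]_{q_{i+1}}\mid[T_i]_{q_i},G_i)$. The integers $[X]_{q_i}$ and $[T_i]_{q_i}$ differ by $O(1)$. Conditioning on $([T_i]_{q_i},G_i)$ and applying Lemma 3.5 to (5) gives
$$H_{q_{i+1}}(X)-H_{q_i}(X)\ge\beta m+\delta(h_i-2\varepsilon m)-O(1).$$
Sum over $i$ and use (3). If $m$ is large compared with $1/(\delta\varepsilon)$, then $\sum_ih_i\le3\varepsilon q$ for large $n$.

The second term of (5) is determined by $(G,b_{>n})$. Hence
$$H\big([X]_{q_{i+1}}\mid[X]_{q_i},G,b_{>n}\big)\le h_i+O(1).$$
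Together with (3) and (4), this gives $H([X]_q\mid b_{>n})\le\beta q_0+4\varepsilon q+o(n)$. Comparing with Lemma 3.3, we get
$$\log|\mathcal B|\le(1+\varepsilon)\beta\chi+4\varepsilon M.$$
Now let $\varepsilon\to0$. $\square$

## 4 Sigmoid networks as analytic IFS

Condition (C1) asks which analytic functions vanish on an activation set. Let $M_v$ be the affine hull of $K_v$, and let $L_v$ be its space of directions.

**Theorem 4.1** *For every admissible network and every graph $\mathcal G$ as in Section 2:*

1. *a real-analytic function on $\mathbb R^N$ that vanishes on $K_v$ vanishes on $M_v$;*
2. *$M_v$ is defined by equations of the forms $x_i=x_j$, $x_i=-x_j$ and $x_j=\mathrm{const}$;*
3. *for each edge $e:v\to v'$, we have $f_e(M_v)=M_{v'}\cap\Omega$ and $WL_v=L_{v'}$.*

The proof uses two properties of $\tanh$: it saturates exponentially fast, and it has a rational addition law.

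### 4.1 The analytic hull

Let $I_v$ be the set of real-analytic functions on $\mathbb R^N$ vanishing on $K_v$, and let $Z_v$ be their common zero set. For $e:v\to v'$ and $u\in I_{v'}$ we have $uf_e\in I_v$. Hence $f_e(Z_v)\subseteq Z_{v'}$.

**Lemma 4.2** *The sets $Z_v$ are closed analytic submanifolds of $\mathbb R^N$, all of the same dimension.*

*Proof:* Let $\rho_v(x)$ be the rank of $\{du(x):u\in I_v\}$. It is lower semicontinuous, and $\rho_v(x)\ge\rho_{v'}(f_ex)$ for $e:v\to v'$. Let $\rho$ be its maximum over all $v$ and all $x\in K_v$. By (1), $\rho_v\ge\rho$ everywhere.

Fix $x\in Z_v$, and take $u_1,\dots,u_\rho\in I_v$ with independent differentials at $x$. Near $x$ they define a manifold $S\supseteq Z_v$. Each $(\rho+1)$-minor of the Jacobian of $(u_1,\dots,u_\rho,u)$, viewed as an operator on $u$, is an analytic vector field. These fields span the tangent spaces of $S$ near $x$. They map $I_v$ into itself, because for $u\in I_v$ the minors vanish on $K_v$. So each $u\in I_v$ vanishes to infinite order along $S$ at $x$, and $Z_v=S$ near $x$. $\square$

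A *piece at $v$* is a connected component $C$ of $Z_v$. Only finitely many pieces meet $\bar\Omega$. For $e:v\to v'$, let $C_e$ be the piece at $v'$ containing $f_e(C)$. Define $C_\gamma$ likewise for paths. Since the dimensions agree, $C$ is open and closed in $f_e^{-1}(Z_{v'})$. Thus
$$f_e(C)\text{ is a connected component of }C_e\cap\Omega.\tag{6}$$

Let $T(C)$ be the space of vectors $\xi$ with $C+\mathbb R\xi=C$. By analytic continuation, $\xi\in T(C)$ as soon as $C$ contains the lines in direction $\xi$ through a non-empty open subset of $C$.

A *twin vector* of $C$ is a non-zero $\epsilon\in\{0,\pm1\}^N\cap T(C)$ such that the functions $\epsilon_jx_j$, for $j$ in the support of $\epsilon$, coincide on $C$. Two twin vectors agree up to sign or have disjoint supports. Let $L(C)\subseteq T(C)$ be their span. Call the coordinates outside all these supports *residual*. Then
$$C=L(C)\times B(C),$$
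where $B(C)$ is a closed connected submanifold of the space of residual coordinates. Our aim is to show that $B(C)$ is a point.

### 4.2 Saturation produces straight lines

**Lemma 4.3** *Let $y(t,\lambda)=p(1/t)+h(t,\lambda)$, where $p$ is an $\mathbb R^N$-valued polynomial without constant term and $h$ is analytic at $(0,0)$. Suppose that $y(t,1/\ln(1/t))$ lies in a piece $C$ for all small $t>0$. Then $y(t,\lambda)+\mathbb R\xi\subseteq C$ for all small $t>0$ and $|\lambda|$, and every coefficient $\xi$ of $p$ (including $\xi=0$).*

*Proof:* Take an edge $e:v\to v'$ leaving the vertex of $C$, and let $u\in I_{v'}$. It suffices to show that $\Psi=uf_e(y(t,\lambda)+s\xi)$ vanishes for small $t>0$, $|\lambda|$ and $|s|$. Indeed, $\Psi$ then vanishes on a connected domain that is independent of $u$ and includes all real $s$. A connected subset of $f_e^{-1}(Z_{v'})$ that meets $C$ lies in $C$.

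For each non-zero coordinate $(Wp)_j$, let $p_j=\pm2(Wp)_j$, with the sign making the leading coefficient positive. For a scalar polynomial $q$, let $[q]$ be its coefficient in the degree where $\xi$ occurs in $p$. Near $z=\pm\infty$, $\tanh z$ is analytic in $e^{\mp2z}$. So $\Psi$ is a convergent power series in $t$, $\lambda$ and the quantities $\zeta_j=\exp(-p_j(1/t)-s[p_j])$:
$$\Psi=\sum_\alpha c_\alpha(t,\lambda)\zeta^\alpha,\qquad\zeta^\alpha=e^{-q_\alpha(1/t)-s[q_\alpha]},\qquad q_\alpha=\sum_j\alpha_jp_j.$$

Order polynomials by their values near $+\infty$. By Dickson's lemma, every set of multi-indices has finitely many minimal elements. So each $q$ equals $q_\alpha$ for only finitely many $\alpha$; let $c_q$ be the sum of the corresponding $c_\alpha$. For the same reason, if some $c_q$ is not identically zero, there is a least such $q$.

Every monomial $\zeta^\alpha$ with $q_\alpha>q$ is divisible by one of finitely many such monomials. At $s=0$, these terms therefore sum to $O(e^{-q(1/t)-c/t})$ for some $c>0$. Since $\Psi=0$ when $s=0$ and $\lambda=1/\ln(1/t)$, we get
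$$c_q(t,1/\ln(1/t))=O(e^{-c/t}).$$
This is impossible, because $c_q=t^i(g(\lambda)+O(t))$ for some $i$ and some non-zero analytic $g$. So all $c_q$ vanish, and $\Psi=0$. $\square$

In particular, let an analytic arc in $C$ have a pole at one end, and let $\xi$ be a coefficient of its polar part. Then $C$ contains the line in direction $\xi$ through each point of the arc near that end. By analyticity, this holds along the whole arc.

**Lemma 4.4** *For each piece $C$ and each edge $e$ leaving its vertex, $WT(C)\subseteq L(C_e)$.*

*Proof:* Let $\sigma\in WT(C)$. The map $f_e$ carries the constant field $W^{-1}\sigma$ to the field $\sum_j\sigma_j(1-x_j^2)\partial_j$. This field is tangent to $C_e$ on an open subset, and hence everywhere. Evaluating it at a point of $C_e\cap\Omega$ shows that the non-residual part of $\sigma$ lies in $L(C_e)$. Subtract that part. We are left with a field of the same form, tangent to $B=B(C_e)$. Suppose it is non-zero.

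An orbit in $B$ starting inside the open cube converges to a point $x^*\in B$ with $|x_j^*|=1$ whenever $\sigma_j\ne0$. The other coordinates stay constant. A limit of normalized chords is thus a tangent vector to $B$ at $x^*$, supported on $\{j:\sigma_j\neq0\}$. Consequently $B$ has a non-empty open subset $O$ on which $|x_j|>1$ for some $j$ with $\sigma_j\neq0$.

Such a coordinate evolves as $\coth(\sigma_jt+\operatorname{arcoth}x_j)$, and so blows up in finite positive or negative time. Change the sign of $\sigma$ if necessary and shrink $O$. We may then assume that the same non-empty set $J$ of coordinates blows up first in positive time, for all starting points in $O$. At that time the orbit has a simple pole with residue $\xi$, where $\xi_j=1/\sigma_j$ on $J$ and $\xi_j=0$ elsewhere. By Lemma 4.3, $\xi\in T(C_e)$.

Simultaneous blow-up means that
$$\sigma_i^{-1}\operatorname{arcoth}x_i=\sigma_j^{-1}\operatorname{arcoth}x_j\quad\text{on }O,\qquad i,j\in J.$$
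Differentiating along $\xi$ gives $\sigma_i^2(1-x_i^2)=\sigma_j^2(1-x_j^2)$. Differentiating again gives $\sigma_ix_i=\sigma_jx_j$. Hence $|\sigma_i|=|\sigma_j|$, and a multiple of $\xi$ is a twin vector. But its support is residual, a contradiction. $\square$

### 4.3 Proof of Theorem 4.1

Let $p$ be the maximum of $\dim T(C)$ over all pieces. Let $\mathcal P$ be the finite family of pieces that meet $\bar\Omega$ and have $\dim L(C)=p$. By Lemma 4.4, $\mathcal P$ is non-empty and closed under $C\mapsto C_e$, and its members satisfy
$$T(C)=L(C),\qquad WL(C)=L(C_e).\tag{7}$$
The manifolds $B(C)$, $C\in\mathcal P$, have a common dimension. Suppose it is positive.

Then none of them is compact. Indeed, by (7), $f_\gamma$ induces an open map $B(C)\to B(C_\gamma)$. If $B(C)$ were compact, this map would be onto. The diameter of $B(C_\gamma)$ would then tend to zero along long paths, which is impossible in a finite family.

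The graph is not a simple cycle, since in that case every $Z_v$ is a point. Choose $C\in\mathcal P$ at a vertex with two outgoing edges $e,e'$, labeled $a\ne b$. The addition law gives $f_b=\Phi\circ f_a$, where
$$\Phi(x)_j=\frac{x_j+\theta_j}{1+\theta_jx_j},\qquad\theta_j=\tanh\big((d_b-d_a)_j\big)\neq0.\tag{8}$$
By (7), $C_e$ and $C_{e'}$ have the same residual coordinates. On these coordinates, $\Phi$ is a diffeomorphism from the complement of $\Sigma=\bigcup_j\{x_j=-1/\theta_j\}$ onto the complement of $\Sigma'=\bigcup_j\{x_j=1/\theta_j\}$. It maps an open part of $B=B(C_e)$ onto an open part of $B'=B(C_{e'})$. By analytic continuation, it maps a component $O$ of $B\setminus\Sigma$ onto a component $O'$ of $B'\setminus\Sigma'$.

We use two standard facts (Łojasiewicz, 1965). Components of semianalytic sets are semianalytic. Each point in the closure of a semianalytic set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$.

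*Case 1: $O\ne B$.* Take an analytic arc in $O$ ending at a point of $B\cap\Sigma$. In an analytic chart of $B$, add $t^lz$ to this arc, where $|z|<1$. If $l$ is large, all the resulting arcs stay in $O$ for $0<t<t_0$, and their images under $\Phi$ have the same non-zero polar part. For fixed $t$, these images fill an open subset of $B'$. By Lemma 4.3, $T(C_{e'})$ contains a non-zero vector with residual support. This contradicts (7). The case $O'\ne B'$ is symmetric.

*Case 2: $O=B$ and $O'=B'$.* Let $e''$ be an edge following $e$, and put $C''=(C_e)_{e''}$. The connected manifold $B(C'')$ is unbounded. By (6), there is an analytic arc in $f_{e''}(C_e)$ that ends on $\partial\Omega$ and has all non-residual coordinates equal to zero. Its inverse hyperbolic tangent is $\sigma\ln(1/t)$ plus an analytic function, where $\sigma\notin L(C'')$. Now pull the arc back by $f_{e''}$ and project it to $B$. By (7), we obtain an arc
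$$x(t)=\xi\ln(1/t)+h(t)\in B,\qquad\xi\neq0,$$
with $h$ analytic at 0.

Put $\lambda=1/\ln(1/t)$. If $\xi_j=0$, then $\Phi(x(t))_j$ is meromorphic in $t$. If $\xi_j\ne0$, it equals
$$\frac{\xi_j+\lambda(h_j(t)+\theta_j)}{\theta_j\xi_j+\lambda(1+\theta_jh_j(t))},$$
which is analytic at $(t,\lambda)=(0,0)$. By Lemma 4.3, we may set $\lambda=0$ and remain in $B'$. This gives a point of $B'$ with $x_j=1/\theta_j$, contradicting $O'=B'$.

So each $C\in\mathcal P$ is an affine space $L(C)\times\{\text{point}\}$. By (6), $f_e(C)=C_e\cap\Omega$, so $C\mapsto C_e$ is injective. A sufficiently long loop at $v$ sends all members of $\mathcal P$ at $v$ into a single one, since their intersections with $\bar\Omega$ are a positive distance apart. Hence there is exactly one member $C$ at $v$. By (1), it contains $K_v$. Since $C$ is affine, $Z_v\subseteq M_v\subseteq C\subseteq Z_v$. All three claims follow. $\square$

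### 4.4 Distinguishing the symbols

The next lemma will supply (C2). Put $Q_v=M_v\cap\bar\Omega$.

**Lemma 4.5** *Let $e\gamma$ and $e'\gamma'$ be paths from $v_0$ to $v$, where $e\ne e'$ and $\gamma,\gamma'$ are non-empty. Let $u,u'$ be analytic on a connected neighborhood of $Q_v$ in $M_v$. If $uf_\gamma f_e=u'f_{\gamma'}f_{e'}$ on a non-empty open subset of $M_{v_0}$, then $u$ is constant.*

*Proof:* Let $e,e'$ end at $v_1,v_2$. By Theorem 4.1, $M_{v_1}$ and $M_{v_2}$ have the same twin vectors. The functions $\phi=uf_\gamma$ and $\psi=u'f_{\gamma'}$ are analytic on all of $M_{v_1}$ and $M_{v_2}$, respectively. They satisfy $\phi=\psi\circ\Phi$ on $M_{v_1}\cap\Omega$, with $\Phi$ as in (8).

Take a twin vector $\epsilon$ and a point $x\in M_{v_1}\cap\Omega$ that vanishes on its support. For some $x'\in M_{v_2}$ and $0<|\theta|<1$,
$$\phi(x+s\epsilon)=\psi\Big(x'+\frac{s+\theta}{1+\theta s}\,\epsilon\Big).$$
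This holds for $|s|<1$, and by continuation up to the pole $s_0=-1/\theta$. Along any line, the first map applied in $f_{\gamma'}$ converges exponentially fast at infinity. So the right side differs from its limit by $O(e^{-c/|s-s_0|})$. The left side is analytic at $s_0$, and must therefore be constant. The twin vectors span $L_{v_1}$, so $\phi$ is constant, and hence so is $u$. $\square$

## 5 Exact dimension for RNNs driven by finite automata

By Theorem 4.1, the spaces $M_v$ have a common dimension $k$. If $k=0$, each $K_v$ is a point and we put $s_*=0$. Otherwise, for a path $\gamma$ starting at $v$, define
$$\varphi(\gamma)=\max_{x\in K_v}\big\|Df_\gamma(x)|_{L_v}\big\|,\qquad P(s)=\lim_{n\to\infty}\frac1n\log\sum_{|\gamma|=n}\varphi(\gamma)^s.$$
The limit exists by submultiplicativity. Let $s_*$ be the unique zero of the pressure $P$.

**Theorem 5.1** *For every admissible network, every strongly connected deterministic graph and every vertex $v$,*
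$$\min\{1,s_*\}\le\dim_HK_v\le\dim_B^+K\le s_*.$$
*In particular, if $s_*\le1$, the Hausdorff and box-counting dimensions of $K_v$ and $K$ all equal $s_*$.*

In the proof we assume $k\ge1$.

### 5.1 Upper bound

Let $s>s_*$, and choose $m$ with $\sum_{|\gamma|=m}(2\varphi(\gamma))^s<1$. For $|\gamma|=m$, the map $f_\gamma$ is $2\varphi(\gamma)$-Lipschitz on sufficiently small subsets of the activation set at its initial vertex. So a path made of blocks $\gamma_1,\dots,\gamma_n$ of length $m$ maps the activation set at its initial vertex to a set of diameter at most $C\prod_i2\varphi(\gamma_i)$.

Add blocks backwards in time until this product first falls below $\delta$. The resulting sets cover $K$. Their products are at least $c\delta$, and the $s$-th powers of the products sum to at most 1. So there are $O(\delta^{-s})$ of these sets, and $\dim_B^+K\le s$.

### 5.2 Lower bound

We select a family of loops to which Theorem 3.1 applies. Let $0<s<s_*$. A two-sided path $\omega$ determines the states $x_n(\omega)$ occupied just before the edges $\omega_n$ are traversed. Let $S$ be the shift on such paths. Let $D_{j,n}$ be the derivative of the network from time $j$ to time $n$ along this orbit, restricted to the spaces $L_v$.

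The subadditive variational principle (Cao, Feng & Huang, 2008) states that $P(s)$ is the supremum of $h-s\lambda$ over ergodic shift-invariant measures. Here $h$ is the entropy of the measure, and $-\lambda<0$ is the top Lyapunov exponent of $D_{0,n}$. Fix such a measure $\nu$ with $h>s\lambda$, and a vertex $v$ of positive probability. Define $U$, $U'$ and $\mathcal H$ from $Q_v\subset M_v$, taking $\varepsilon_0$ small enough for all the edge maps.

Let $E_n$ be the Oseledets space of the top exponent at time $n$. Let $A_n:E_0\to E_n$ be the restriction of $D_{0,n}$. Its singular values are $2^{-\lambda n+o(n)}$.

**Lemma 5.2** *There is $\eta\in(0,\lambda/2)$ with the following property. For almost every $\omega$ that is at $v$ at time 0, there is a bounded holomorphic map $\pi:U'\to E_0\otimes\mathbb C$, real on $Q_v$, such that $D\pi(x_0)$ is the identity on $E_0$ and, uniformly on $U'$,*
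$$f_{\omega_0\dots\omega_{n-1}}=x_n+A_n(\pi+o(1))+O(2^{-(\lambda+\eta)n}).$$

*Proof:* Let $\Pi_j$ project onto $E_j$ along the other Oseledets spaces. The tempered form of Oseledets' theorem (Barreira & Pesin, 2007) provides $\lambda'>\lambda$ such that, for every $\varepsilon>0$ and some $C=C(\omega,\varepsilon)$,
$$\|D_{j,n}\|\le C2^{\varepsilon j-(\lambda-\varepsilon)(n-j)},\quad\|D_{j,n}(I-\Pi_j)\|\le C2^{\varepsilon j-\lambda'(n-j)},\quad\|A_j^{-1}\Pi_j\|\le C2^{(\lambda+\varepsilon)j}.$$
Take $\varepsilon$ small. The differences $\delta_n=f_{\omega_0\dots\omega_{n-1}}-x_n$ satisfy
$$\delta_n=D_{0,n}\delta_0+\sum_{j<n}D_{j+1,n}\rho_j,\qquad|\rho_j|=O(|\delta_j|^2)=O(r^j|\delta_j|).$$
The discrete Gronwall inequality gives $|\delta_n|=O(2^{-(\lambda-\varepsilon)n})$, so $|\rho_j|=O(2^{-2(\lambda-\varepsilon)j})$. It follows that $(I-\Pi_n)\delta_n=O(2^{-(\lambda+\eta)n})$ for $\eta<\min\{\lambda'-\lambda,\lambda/2\}$. Also,
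$$A_n^{-1}\Pi_n\delta_n=\Pi_0\delta_0+\sum_{j<n}A_{j+1}^{-1}\Pi_{j+1}\rho_j$$
converges uniformly. Let $\pi$ be the limit. Each $\rho_j$ vanishes to second order at $x_0$, so $D\pi(x_0)=\Pi_0$. $\square$

By the theorems of Lusin, Egorov and Shannon–McMillan–Breiman, there is a compact set $\Lambda$ of such paths, with $\nu(\Lambda)>0$, on which $E_0$ and $\pi|_U$ vary continuously and the estimates above are uniform. We may also assume that the cylinders $[\omega_0\dots\omega_{n-1}]$ have measure $2^{-hn+o(n)}$, uniformly on $\Lambda$. Fix $\omega^*$ in the support of $\nu|_\Lambda$, and denote its data at time 0 by $x^*$, $E^*$ and $\pi^*$.

The states typical for $\nu$ may lie in a proper subspace of $M_v$. The next lemma lets us leave that subspace without losing the slowly contracting directions.

**Lemma 5.3** *There are loops $c_0,\dots,c_k$ at $v$, possibly empty, such that the points $f_{c_i}(x^*)$ affinely span $M_v$ and each $D(\pi^*f_{c_i})(x^*)$ is invertible on $E^*$.*

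*Proof:* Let $\alpha$ be a non-zero affine function on $M_v$. It suffices to find a loop $c$ that has the invertibility property and satisfies $\alpha(f_cx^*)\ne0$.

Let $d=\dim E^*$. Let $\mathcal J$ be the space of holomorphic $d$-forms on $U$ whose pullbacks by all loops, including the empty one, vanish on $E^*$ at $x^*$. This space is invariant under those pullbacks. So its spaces of values satisfy $\dim\mathcal J_x\ge\dim\mathcal J_{f_cx}$.

A holomorphic function on $U$ that vanishes on $K_v$ is zero: compose it with a non-empty loop and apply Theorem 4.1 to the real and imaginary parts. Applying this to minors shows that the maximum of $\dim\mathcal J_x$ over $U$ is attained on an open set meeting $K_v$. By (1), it is attained at $x^*$. Thus $\mathcal J_x$ varies continuously near $x^*$.

Let $\Theta$ be the pullback by $\pi^*$ of a volume form on $E^*$. If no suitable $c$ exists, then $\alpha\Theta\in\mathcal J$. So $\Theta_x\in\mathcal J_x$ wherever $\alpha(x)\ne0$, and by continuity also at $x^*$. But $\Theta_{x^*}$ does not vanish on $E^*$. $\square$

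For $\theta>0$, consider the cone
$$\mathcal C=\big\{u\in\mathcal H\setminus\{0\}:\ \|d(uf_{c_i})(x^*)|_{E^*}\|\ge\theta\|u\|\ \text{ for }0\le i\le k\big\}.$$
By Lemma 5.3, we can fix $\theta$ so that the interior of $\mathcal C$ contains the compact set of functions $\ell\pi^*$, where $\ell$ runs over the unit functionals on $E^*$.

Fix $\varepsilon\in(0,h)$ and a small neighborhood $\Lambda'$ of $\omega^*$ in $\Lambda$. Let $\mathcal W_n$ be the set of loops $\omega_0\dots\omega_{n-1}$ with $\omega\in\Lambda'\cap S^{-n}\Lambda'$. By ergodicity, this intersection has measure at least $\nu(\Lambda')^2/2$ for infinitely many $n$. We take such an $n$, large. Then $|\mathcal W_n|\ge2^{(h-\varepsilon)n}$.

Let $u\in\mathcal C$ have norm 1, and let $w\in\mathcal W_n$ come from $\omega$. Lemma 5.2, Taylor's formula and Cauchy's estimates give, in $\mathcal H$,
$$uf_{c_i}f_w=\ell(\pi+o(1))+O(2^{-(\lambda+\eta)n}),\qquad\ell=d(uf_{c_i})(x_n)A_n.$$
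The pair $(x_n,E_n)$ is close to $(x^*,E^*)$. Hence $|\ell|\ge\frac\theta2\|A_n^{-1}\|^{-1}\ge2^{-\lambda n-o(n)}$. Since $\pi$ is close to $\pi^*$, the function $uf_{c_i}f_w/|\ell|$ is close to the compact set above. Therefore, for all $u\in\mathcal C$,
$$uf_{c_i}f_w\in\mathcal C\qquad\text{and}\qquad\|uf_{c_i}f_w\|\ge2^{-(\lambda+\varepsilon)n}\|u\|.\tag{9}$$

Let $\mathcal B$ be the set of loops corresponding to the compositions
$$f_{c_i}f_{w_0}\,f_{c_{i+1}}f_{w_1}\cdots f_{c_{i+k}}f_{w_k},\qquad0\le i\le k,\quad w_j\in\mathcal W_n,$$
with the indices of $c$ taken modulo $k+1$. These loops have equal length, and $|\mathcal B|\ge|\mathcal W_n|^{k+1}$. Their maps form an IFS on $Q_v$, with attractor $K'\subseteq K_v$. We check the conditions of Theorem 3.1.

*(C1)* The set $K'$ has a point close to each $f_{c_i}(x^*)$, so its affine hull is $M_v$. Form the prefix tree of $\mathcal B$ and identify its leaves with its root. This is a strongly connected deterministic graph, and its activation set at the root is $K'$. Suppose $u$ is constant on $K'$. For $b\in\mathcal B$, the function $uf_b$ is analytic on all of $M_v$ and constant on $K'$. By Theorem 4.1 for the new graph, it is constant, and hence so is $u$.

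*(C2)* Two distinct loops of $\mathcal B$ first differ in two edges leaving the same vertex. Apply Lemma 4.5 at that vertex. The further loop present in (C2) makes the remaining paths non-empty.

*(C3)* By (9), this holds for any $u_0\in\mathcal C$, with $\chi=(k+1)(\lambda+\varepsilon)n$.

We conclude that $\dim_HK_v\ge\min\{1,(h-\varepsilon)/(\lambda+\varepsilon)\}$. Every other activation set contains a bi-Lipschitz image of $K_v$. Letting $\varepsilon\to0$ and $s\to s_*$ completes the proof of Theorem 5.1. $\square$

### 5.3 Consequences for the singular value bounds

**Corollary 5.4** *Suppose that (A1) and (A3) hold and all $r_a^{max}<1$. Then either every $K_v$ is a point, or $\dim_HK_v\ge\min\{1,s_2\}$ for all $v$. The first alternative cannot occur if two edges join the same ordered pair of vertices.*

*Proof:* If $k\ge1$, then $\varphi(\gamma)$ is at least the product of the numbers $r_a^{min}$ along $\gamma$. So $s_*\ge s_2$. The last claim holds because $f_a(x)\ne f_b(x)$ for $a\ne b$. $\square$

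**Corollary 5.5** *Let an admissible $\tanh$ network be driven by all sequences over $A\ge2$ symbols. Suppose that no two rows of the matrix with columns $d_a$ are equal or opposite. Then $L_v=\mathbb R^N$, and*
$$\dim_HK\ge\min\Big\{1,\ \frac{\log A}{-\log\big(g_0\,|\det W|^{1/N}\big)}\Big\},$$
*where $g_0$ is the infimum of $\tanh'$ over the possible net inputs.*

*Proof:* By (A3), no coordinate is constant on $K$. So $0\in M_v$, and hence $\tanh d_a\in M_v$ for all $a$. The assumption on the rows now excludes every equation $x_i=\pm x_j$. Finally, $\|Df_\gamma\|\ge|\det Df_\gamma|^{1/N}$. $\square$

For these networks, and below the cap at one, the smallest singular value in the lower bound can be replaced by the geometric mean of all the singular values.

## 6 Discussion

Later work on the dimension of recurrent states includes an experimental study of reservoirs (Mayer & Obst, 2022) and upper bounds in terms of the dimension of the input space (Fadera, 2025). The closest mathematical results concern general IFS.

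The upper bound in Theorem 5.1 is a simple case of the singularity dimension bound (Feng & Simon, 2023). Feng and Simon (2022) proved equality for almost all translations of certain conformal, dominated triangular and product systems. Li, Pan, Tong and Xu (2026) proved it for strongly separated planar systems that are either generic, or uniformly non-conformal and weakly irreducible. Those results also cover dimensions above one, where ours gives only an interval. For self-affine sets of box dimension at most one, Bárány, Käenmäki and Kolossváry (2026) showed that the Hausdorff and box dimensions agree without separation, under irreducibility and pinching assumptions. For overlapping analytic systems on the line, Rapaport (2024) obtained the dimension under exponential separation. Checkable criteria for such separation in the conformal setting are due to Bárány, Kolossváry and Troscheit (2025) and Käenmäki (2026).

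Theorem 5.1 treats a non-linear, non-conformal family in every ambient dimension. It has no separation, domination, irreducibility or Diophantine hypothesis, and it applies to each individual admissible network.

Several ideas in the proof are borrowed. Section 3 follows the scheme of Hochman (2014), applied to scalar projections as in Bárány, Hochman and Rapaport (2019). The reduction to Taylor polynomials of bounded degree is due to Rapaport (2024). Separating compositions by their innermost symbols in a space of analytic functions is the idea behind the dual system of Bárány, Kolossváry and Troscheit (2025). The selection of loops follows the cone constructions of Feng and Shmerkin (2014) and Cao, Pesin and Zhao (2019). Li et al. (2026) also add branches to a subsystem to remove a degeneracy.

The ingredient specific to networks is Theorem 4.1. Rows that agree up to sign are a familiar obstruction in the control of sigmoid networks by real-valued inputs (Albertini & Dai Pra, 1995; Sontag & Sussmann, 1997). Analytic continuation to singularities was used by Fefferman (1994) to identify feed-forward networks. In our setting the inputs take finitely many values and the states may form a Cantor set, so the continuation has to be carried out along the analytic hull.

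## 7 Examples

Except in Example 7.3, the networks are driven by all sequences over the alphabet.

**Example 7.1 (Both bounds are approached with the same recurrent matrix).** Let $N=2$ and $d_1=-d_2=(1,1)$. Let $W$ have eigenvalue $\varepsilon^m$ on $(1,1)$ and eigenvalue $\varepsilon$ on $(1,-1)$, where $m\ge2$. As $\varepsilon\to0$, we have $s_1\sim1/\log(1/\varepsilon)$ and $s_2\sim s_1/m$. The two neurons copy each other, and the dimension is asymptotic to $s_2$.

Now replace $d_1$ by $(1,1+\eta)$, for any $0<\eta<1$. Then $L_v=\mathbb R^2$. In the coordinates $(x_1,-x_2)$, the matrix $W$ is positive with row sums $\varepsilon$. So $\varphi(\gamma)\ge(c\varepsilon)^{|\gamma|}$ for an absolute constant $c>0$, and by Theorem 5.1 the dimension is asymptotic to $s_1$. An arbitrarily small change of one weight multiplies the dimension by about $m$.

**Example 7.2 (The cap at one is needed).** Let $W=\frac12I$ and $d_a=(a/A)(1,\dots,1)$ for $1\le a\le A$. For every $N$, the set $K$ lies on a line, while $s_2$ and $s_*$ tend to infinity with $A$.

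**Example 7.3 (The finite alternative occurs).** Let $N=1$ and $W=\frac12$. Let the graph consist of two loops of length two through a common vertex. Give them the inputs $(1,-\frac12\tanh1)$ and $(2,-\frac12\tanh2)$. Both loops fix 0. So $K$ has three points, although $s_2>0$.

**Example 7.4 (Condition (A3) cannot be dropped).** Let $W=\operatorname{diag}(\varepsilon,\varepsilon^{10})$, with inputs $(0,0)$, $(0,1)$ and $(1,2)$. For small $\varepsilon$, the set $K$ affinely spans the plane and $s_*\sim\log3/\log(1/\varepsilon)$. Covering the two coordinates separately gives the smaller bound
$$\dim_B^+K\le\frac{1+\frac1{10}\log3}{\log(1/\varepsilon)}.$$

**Example 7.5 (The activation function matters).** Take a smooth strictly increasing activation with bounded derivative and range $(-2,2)$, equal to the identity on $[-1,1]$. It belongs to the class allowed by Tiňo and Hammer. Let $N=1$ and $W=r=2^{-m}$, with $m\ge2$. For symbols $a\in\{0,1\}^m$, put $d_a=\frac14\sum_{j=0}^{m-1}a_jr^j$.

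The inputs are distinct, all net inputs lie in $[-1,1]$, and $s_2=s_1=1$. However, each activation has the form $\frac14\sum_nb_nr^n$ with $b_n\in\{0,\dots,m\}$. So $\dim_B^+K\le\log(m+1)/m$, which tends to zero. For general activation functions, the lower bound can fail by an unbounded factor without disjointness.

## 8 Conclusion

We have studied contractive tanh and logistic networks with a non-singular recurrent matrix, in which every neuron distinguishes the input symbols. At each state of the driving automaton, their activations satisfy no analytic relations beyond those created by copied, mirrored or constant neurons. When the zero of the resulting pressure is at most one, it is the exact Hausdorff and box-counting dimension, whether or not the clusters overlap. When it exceeds one, we have shown that the dimension is at least one, but we have not determined its value.
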